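\documentclass[10pt]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Robustness of pathwise drift estimators]{Exact modulus of robustness of pathwise drift estimators for linear SPDEs with additive fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pathwise least-squares estimator of the drift in a linear SPDE with additive fractional noise is continuous in the trajectory for each fixed number of Fourier modes, and it is strongly consistent as that number grows. We ask how much continuity can survive the limit, for this or any other estimator. None survives if the limit is the true parameter almost surely. If an event of arbitrarily small probability is given up, however, the parameter is recovered exactly by a map that is uniformly continuous on the whole path space. We find the best modulus of continuity of such a map, including the constant, for every Hurst index. For the one-dimensional heat equation with space-time white noise it is an explicit multiple of $\eps^{3/4}(\log\log(1/\eps))^{1/8}$. We also find the exact asymptotic minimax risk under arbitrary observation errors of known size. For Hurst index above $3/4$, the pathwise least-squares estimator of the diffusivity misses the optimal rate, however many modes it uses.
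\end{abstract}

\maketitle

\section{Introduction}

A drift parameter of a parabolic SPDE is often determined by one trajectory on a finite time interval. The spectral method exploits this by estimating from $N$ Fourier modes and letting $N\to\infty$. For Brownian noise see \cite{HR95}. Fractional noise was treated by maximum likelihood in \cite{CLP09} and by a minimum-contrast method in \cite{K20}.

Estimators that contain stochastic integrals can react badly to small errors in the trajectory. Diehl, Friz and Mai \cite{DFM16} studied this for finite-dimensional diffusions and restored continuity by means of rough paths. Following their approach, K\v r\'\i\v z and \v Snup\'arkov\'a \cite{KS22} constructed a pathwise least-squares estimator (LSE) $\tilde\lambda_N$ for linear SPDEs with any Hurst index $H\in(0,1)$. It is robust to small observation errors and strongly consistent. But the first property concerns a fixed $N$, and the second concerns $N\to\infty$. High modes have small amplitude, so the modes that produce consistency are the easiest to corrupt. This raises the question studied here: \emph{can an estimator be exact and robust at once, and if so, how robust?}

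The closest work known to us on observation errors in this setting is that of Pasemann and Rei\ss\ \cite{PR25}. They find minimax rates for equations with Brownian noise when the error is an independent Gaussian white noise. Such an error can be averaged out. Ours is restricted only in norm and may depend on the trajectory, as rounding and interpolation errors do. For independent samples, Chao and Dobriban \cite{CD23} obtain exact minimax risks under norm-bounded contamination in location and regression models. Robustness as equicontinuity of a sequence of estimators goes back to Hampel \cite{H71}, and it is known to conflict with consistency in nonparametric problems \cite{C88}. We know of no earlier determination of the modulus of continuity with which an SPDE parameter can be read from the trajectory, even for $H=1/2$.

Our answer has three parts. First, an arbitrarily small error can steer any strongly consistent sequence of estimators to a wrong limit (Theorem~\ref{thm:no}). Second, the conflict disappears if we allow a failure probability $\rho>0$, however small. There is then an estimator that equals the true value $\lambda$ with probability at least $1-\rho$ and has the deterministic modulus of continuity
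\[
\frac{1+o(1)}{\kappa(\lambda)}\;\eps^{\theta}\big(8\log\log(1/\eps)\big)^{(1-\theta)/2},
\]
with explicit $\theta\in(0,1)$ and $\kappa(\lambda)$ (Theorem~\ref{thm:yes}). The exponent, the iterated logarithm and the constant are all optimal, even for estimators that are exact only with positive probability (Theorem~\ref{thm:sharp}). Third, if the size of the error is known, the iterated logarithm disappears and the minimax error probability has an explicit limit (Theorem~\ref{thm:minimax}).

Several ideas are borrowed. Our basic estimator solves a compensated pathwise equation, as in \cite{KS22}. Its filter comes from a hardest-subproblem calculation in the spirit of Donoho \cite{D94}. Scales are combined much as in Lepskii's method \cite{L90}, and the result is extended to all paths by McShane's formula \cite{M34}. The minimax criterion is that of Huber \cite{H68}. Lower bounds by coupling are familiar from adversarial classification \cite{BCM19}. The main new ingredients are an asymptotically optimal coupling of two solutions, and an argument that turns rare coupling events at infinitely many scales into an almost sure bound.

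Section~\ref{sec:setup} describes the model. The basic estimator is derived in Section~\ref{sec:est} and the coupling in Section~\ref{sec:coupling}. Section~\ref{sec:main} contains the results on exact recovery. Section~\ref{sec:known} treats errors of known size and the heat equation, and Section~\ref{sec:concl} concludes. Two facts about Gaussian measures are proved in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{The model}
We consider a diagonalizable equation
\[
\mathrm{d}X(t)=(\lambda A+B)X(t)\d t+\Sigma\d B^H(t),\qquad X(0)=0,
\]
in a separable Hilbert space $V$. We identify its solution with the sequence of Fourier modes
\begin{equation}\label{eq:modes}
\mathrm{d}x_k(t)=-\mu_kx_k(t)\d t+\sigma_k\d B_k^H(t),\qquad x_k(0)=0,\qquad \mu_k=\lambda\alpha_k+\beta_k .
\end{equation}
The $B^H_k$ are independent fractional Brownian motions (fBm). The numbers $H\in(0,1)$, $\alpha_k>0$, $\beta_k\ge0$ and $\sigma_k>0$ are known, and $\lambda\in J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. The model of \cite{KS22} has $\sigma_k=1$. We assume power growth:
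\begin{equation}\label{eq:growth}
k^{-M_1}\alpha_k\to a,\qquad k^{-M}\mu_k\to m=m(\lambda),\qquad k^{L}\sigma_k\to\sigma,
\end{equation}
with $M>0$ and limits in $(0,\infty)$. Then $M_1\le M$ and $m$ is affine in $\lambda$. Put
\[
p=2M_1-M+1,\qquad q=2M(1+H)+2L-2M_1-1,\qquad \theta=\frac{p}{p+q},
\]
so that
\begin{equation}\label{eq:pq}
\alpha_k^2/\mu_k\asymp k^{p-1},\qquad \alpha_k^2\sigma_k^2\mu_k^{-2-2H}\asymp k^{-q-1}.
\end{equation}
\emph{Throughout we assume $p>0$ and $q>0$.} The first condition says that the information in $N$ modes grows like a power of $N$. The second says that two solutions driven by the same noise differ by a $V$-valued process.

We shall use the following description of one mode. Write $r(D)$ for the Fourier multiplier with symbol $r(\xi)$, where $\hat g(\xi)=\int\e^{-i\xi t}g(t)\d t$. Let $W$ be white noise on $\R$ and
\[
c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},\qquad \gamma(\xi)=\sqrt{2\pi c_H}\,|\xi|^{1/2-H}.
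\]
Then $B^H(t)=W(\gamma(D)1_{[0,t]})$ is an fBm. For $\nu>0$, the equation $\mathrm{d}x=-\nu x\d t+\mathrm{d}B^H$ has the stationary solution $\bar x^\nu=\gamma(D)(\nu+iD)^{-1}W$, with spectral density
\[
f^\nu(\xi)=c_H|\xi|^{1-2H}/(\nu^2+\xi^2),
\]
see \cite{CKM03}. The solution started at zero is $x^\nu(t)=\bar x^\nu(t)-\e^{-\nu t}\bar x^\nu(0)$. By self-similarity, for any time scale $r>0$ we may represent the $k$-th mode as
\begin{equation}\label{eq:scale}
x_k(t)=\sigma_kr^{-H}x^{\nu}(rt),\qquad \nu=\mu_k/r,
\end{equation}
with independent white noises for different $k$. In particular, $\E x_k(t)^2\le C\sigma_k^2\mu_k^{-2H}$.

\subsection{Statistical problem}
Fix $T>0$. Let $\X=C[0,T]^{\N}$ carry the product topology, and let $\P_\lambda$ be the law of $X=(x_k)$ on $\X$. An \emph{estimator} is a Borel map $\X\to\R$. We observe $X+e$, where the error $e\in\X$ may depend on $X$ in any way. Its size is measured by
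\[
\|e\|_2^2=\frac1T\int_0^T\sum_ke_k(t)^2\d t\qquad\text{or}\qquad\|e\|_\infty^2=\sup_{t\le T}\sum_ke_k(t)^2 .
\]
These are the norms of $L^2(0,T;V)$ (normalized) and $L^\infty(0,T;V)$. They are lower semicontinuous on $\X$, may be infinite, and satisfy $\|e\|_2\le\|e\|_\infty$. We prove upper bounds for $\|\cdot\|_2$ and lower bounds for $\|\cdot\|_\infty$, so every result holds for both.

\begin{Remark}\label{rem:sob}
Weighting the $k$-th mode in the norm by $k^{-s}$ has the same effect as replacing $L$ by $L+s$. Errors measured in Sobolev norms are therefore included.
\end{Remark}

The letters $c,C$ denote positive constants that may change from line to line. All asymptotic statements are uniform over parameter values in $J$. We write $\Psi(z)$ for the probability that a standard normal variable exceeds $z$. Events defined by a quantifier over $e$ are analytic or co-analytic, hence universally measurable.

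\section{Derivation of the estimator}\label{sec:est}

\subsection{Choice of the filter}
For large $n$, consider the mode $k\approx sn$ at the temporal frequency $n^M\xi$. Up to powers of $n$, its spectral density is $f_\lambda$, and its amplitude decreases with $\lambda$ at the relative rate $h_\lambda$, where
\[
f_\lambda(s,\xi)=\frac{c_H\sigma^2s^{-2L}|\xi|^{1-2H}}{m^2s^{2M}+\xi^2},\qquad
h_\lambda(s,\xi)=\frac{am\,s^{M_1+M}}{m^2s^{2M}+\xi^2}.
\]
Heuristically, an error can imitate a part $\phi$ of $h_\lambda$ at the squared cost $\iint\phi^2f_\lambda$, and the rest carries the information $\frac T\pi\iint(h_\lambda-\phi)^2$. Here and below, $\iint$ is the integral over $(s,\xi)\in(0,\infty)\times\R$. Balancing the two terms suggests
\[
\phi_\lambda^*=\frac{h_\lambda}{1+f_\lambda/c_*},\qquad c_*=\frac{T(1-\theta)}{\pi\theta}.
\]
This function will define both the estimator and the least favourable error. Define $\kappa(\lambda)>0$ by
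\begin{equation}\label{eq:kappa}
\kappa(\lambda)^2=\frac{\pi\theta}{\sin\pi\theta}\,
\frac{a^2c_*^{1-\theta}(c_H\sigma^2)^\theta}{(p+q)\,m^{1+(1+2H)\theta}}\,
\mathrm{Beta}\Big(\tfrac{1+(1-2H)\theta}{2},\tfrac{3+(1+2H)\theta}{2}\Big).
\end{equation}

\begin{Lemma}\label{lem:id}
With the index $\lambda$ omitted,
\begin{gather*}
\frac T\pi\iint(h-\phi^*)^2=\kappa^2,\qquad \iint(\phi^*)^2f=\kappa^2,\\
\iint\phi^*hf=\frac{\kappa^2}{\theta},\qquad
\frac\pi T\iint(\phi^*f)^2=\frac{(1-\theta)^2\kappa^2}{\theta^2}.
\end{gather*}
\end{Lemma}

\begin{proof}
The substitution $\xi=ms^Mv$ gives
\[
h^2\d\xi\d s=\frac{a^2s^{p-1}}{m(1+v^2)^2}\d v\d s,\qquad
f=\frac{c_H\sigma^2|v|^{1-2H}}{m^{1+2H}s^{p+q}(1+v^2)}.
\]
Replace $s$ by $t=c_*/f$ and integrate over $v$. For $g\ge0$ this yields
\[
\iint h^2g(c_*/f)=\frac{\kappa^2}{\theta c_*}\cdot\frac{\sin\pi\theta}{\pi}\int_0^\infty g(t)t^{\theta-1}\d t .
\]
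The factor after the dot equals $1$ for $g=(1+t)^{-1}$ and $1-\theta$ for $g=(1+t)^{-2}$. The four integrands in the statement are $h^2$ multiplied by $(1+t)^{-2}$, $c_*t(1+t)^{-2}$, $c_*(1+t)^{-1}$ and $c_*^2(1+t)^{-2}$, respectively.
\end{proof}

\subsection{Filtered estimator}
A \emph{cut-off} is a nonzero smooth function $\zeta(s,\xi)\in[0,1]$ that is even in $\xi$ and has compact support in $(0,\infty)\times(\R\setminus\{0\})$. Put $\phi_\Lambda=\zeta\phi^*_\Lambda$ for $\Lambda\in J$. For real $n\ge1$ and $y\in\X$, let $\Phi_n^\Lambda y\in\X$ have the modes
\[
(\Phi^\Lambda_ny)_k=\phi_\Lambda(k/n,\,n^{-M}D)(1_{[0,T]}y_k)\quad\text{on }[0,T].
\]
Only $O(n)$ of them are nonzero. The operator $\Phi_n^\Lambda$ is symmetric for the scalar product $\langle\cdot,\cdot\rangle$ of $\|\cdot\|_2$, and its norm is bounded uniformly in $n$. Set
\[
w_n=n^{q/2+M_1-M}\le n^{q/2},\qquad F_n(\Lambda,y)=\tfrac12\,n^{q/2}w_n\langle y,\Phi_n^\Lambda y\rangle .
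\]
We compensate this quadratic form by its mean and define the \emph{filtered estimator}:
\begin{equation}\label{eq:est}
\begin{aligned}
Z_n(\Lambda,y)&=F_n(\Lambda,y)-\E_\Lambda F_n(\Lambda,X),\\
\check\lambda_n(y)&=\min\{\Lambda\in J:Z_n(\Lambda,y)\ge0\},
\end{aligned}
\end{equation}
with $\min\emptyset=\lambda_+$. The map $\check\lambda_n$ is lower semicontinuous, hence Borel.

Let $\mathcal D$ be the space of real even smooth functions with compact support in $\R\setminus\{0\}$. A subset of $\mathcal D$ is \emph{bounded} if all supports lie in one such compact set and each derivative is uniformly bounded.

\begin{Lemma}\label{lem:form}
Let $\nu$ range over a compact subset of $(0,\infty)$ and $\phi$ over a bounded subset of $\mathcal D$. Put $v=\phi(D)(1_{[0,\tau]}x^\nu)$ and $Q=\int_0^\tau x^\nu v\d t$. Then, uniformly as $\tau\to\infty$,
\[
\frac{\partial_\nu\E Q}{\tau}\to\int\phi\,\partial_\nu f^\nu,\qquad
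\frac{\var Q}{\tau}\to4\pi\int(\phi f^\nu)^2,\qquad
\frac1\tau\,\E\int_0^\tau v^2\to\int\phi^2f^\nu .
\]
\end{Lemma}

\begin{proof}
Let $u=\phi(D)\bar x^\nu$. The convolution kernel of $\phi(D)$ is a Schwartz function. Hence for $t\in[0,\tau]$ the Gaussian variables $v(t)-u(t)$ and $x^\nu(t)-\bar x^\nu(t)$, and their $\nu$-derivatives, have $L^4(\Omega)$-norms at most $C(1+t)^{-2}+C(1+\tau-t)^{-2}$. It follows that $Q-\int_0^\tau\bar x^\nu u$, its $\nu$-derivative, and $\int_0^\tau(v^2-u^2)$ are bounded in $L^2(\Omega)$. Stationarity gives the first and third limits.

Let $r_j(t)=\int\e^{i\xi t}\phi^jf^\nu\d\xi$. By Wick's formula,
\[
\frac1\tau\var\int_0^\tau\bar x^\nu u=\int_{-\tau}^\tau\Big(1-\frac{|t|}\tau\Big)(r_0r_2+r_1^2)(t)\d t .
\]
Here $r_0$ is bounded and $r_1,r_2$ are Schwartz functions. Parseval's identity gives the second limit.
\end{proof}

The next estimate separates the statistical error from the effect of $e$.

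\begin{Proposition}\label{prop:up}
For every $\eta\in(0,1]$ there are a cut-off $\zeta$ and constants $t_0,c,C>0$ with the following property. For all large $n$ there are a closed set $\Omega_n\subset J\times\X$ and a continuous function $S_n$ on $J\times\X$ such that
\begin{equation}\label{eq:good}
\P_\lambda\big((\lambda,X)\notin\Omega_n\big)+\sup_z\big|\P_\lambda\big(S_n(\lambda,X)>z\big)-\Psi(z)\big|\le Cn^{-c}.
\end{equation}
Moreover, if $(\lambda,x)\in\Omega_n$ and $n^{q/2}\|e\|_2\le t_0$, then for both signs
\begin{equation}\label{eq:up}
\pm\kappa(\lambda)\big(\check\lambda_n(x+e)-\lambda\big)\le(1+\eta)\Big[(1-\theta)\frac{(\pm S_n(\lambda,x))_+}{n^{p/2}}+\theta n^{q/2}\|e\|_2\Big].
\end{equation}
\end{Proposition}

\begin{proof}
The function $b(\Lambda,\lambda)=\iint\phi_\Lambda h_\lambda f_\lambda$ is continuous and positive on $J^2$. By Lemma~\ref{lem:id} and Dini's theorem we can choose $\zeta$ so that
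\begin{equation}\label{eq:b}
b(\lambda,\lambda)\ge\frac{\kappa(\lambda)^2}{\theta(1+\eta/2)},\qquad\lambda\in J .
\end{equation}
Use \eqref{eq:scale} with $r=n^M$, and put $\tau=Tn^M$. Then
\[
F_n(\Lambda,X)=\frac{n^{M-M_1}}{2n}\sum_k(n^L\sigma_k)^2\,\frac{Q_k}{\tau},
\]
where $Q_k$ is the form of Lemma~\ref{lem:form} with $\nu=\mu_k/n^M$ and $\phi=\phi_\Lambda(k/n,\cdot)$. That lemma, \eqref{eq:growth}, convergence of Riemann sums and Lemma~\ref{lem:id} give
\begin{equation}\label{eq:mom}
\begin{aligned}
\partial_\lambda\E_\lambda F_n(\Lambda,X)&\to-b(\Lambda,\lambda),\\
n^p\var_\lambda F_n(\lambda,X)&\to\frac\pi T\iint(\phi_\lambda f_\lambda)^2\le\frac{(1-\theta)^2\kappa(\lambda)^2}{\theta^2},\\
w_n^2\,\E_\lambda\|\Phi_n^\lambda X\|_2^2&\to\iint\phi_\lambda^2f_\lambda\le\kappa(\lambda)^2 .
\end{aligned}
\end{equation}

For given $(\lambda,x)$ put $\Xi(\Lambda)=F_n(\Lambda,x)-\E_\lambda F_n(\Lambda,X)$ and
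\[
S_n(\lambda,x)=-\Xi(\lambda)\big/\big(\var_\lambda F_n(\lambda,X)\big)^{1/2}.
\]
Under $\P_\lambda$, this is a sum of $O(n)$ independent variables in the second Wiener chaos, each of variance $O(1/n)$. By hypercontractivity \cite[Theorem 2.7.2]{NP12} and the Berry--Esseen theorem, the second term in \eqref{eq:good} is $O(n^{-1/2})$.

Fix a compact subinterval of $(0,\infty)$ that contains the $s$-support of $\zeta$, and let $\Pi$ keep the modes with $k/n$ in it. Define $\Omega_n$ by the conditions
\begin{gather*}
|\Xi(\lambda)|+\sup_J|\Xi'|\le n^{-p/4},\qquad w_n\|\Pi x\|_2\le C_0,\\
w_n^2\|\Phi_n^\lambda x\|_2^2\le w_n^2\,\E_\lambda\|\Phi_n^\lambda X\|_2^2+n^{-1/4}.
\end{gather*}
The derivatives $\Xi'$ and $\Xi''$ are centred forms of the same type as $\Xi$, with variances $O(n^{-p})$. Also $\sup_J|\Xi'|^2\le C\int_J(\Xi'^2+\Xi''^2)$. Each of $w_n^2\|\Pi X\|_2^2$ and $w_n^2\|\Phi_n^\lambda X\|_2^2$ is a sum of $O(n)$ independent squared Gaussian norms of mean $O(1/n)$, so it has variance $O(1/n)$. For large $C_0$, Chebyshev's inequality completes the proof of \eqref{eq:good}.

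Now let $(\lambda,x)\in\Omega_n$ and $t=n^{q/2}\|e\|_2\le t_0\le1$. By the mean value theorem and \eqref{eq:mom},
\[
Z_n(\Lambda,x)=\Xi(\lambda)+(\Lambda-\lambda)\big(b(\Lambda,\lambda_1)+o(1)\big)
\]
for some $\lambda_1$ between $\lambda$ and $\Lambda$. We have $\|(\Phi_n^\Lambda-\Phi_n^\lambda)x\|_2\le C|\Lambda-\lambda|\,\|\Pi x\|_2$, so expanding the quadratic form gives
\[
|Z_n(\Lambda,x+e)-Z_n(\Lambda,x)|\le\big(\kappa(\lambda)+o(1)+C|\Lambda-\lambda|+Ct\big)\,t .
\]
Take $\Lambda=\check\lambda_n(x+e)$. If $\pm(\Lambda-\lambda)>0$, then $\pm Z_n(\Lambda,x+e)\le0$ by \eqref{eq:est} and continuity. Hence
\[
|\Lambda-\lambda|\big(b(\Lambda,\lambda_1)+o(1)\big)\le\mp\Xi(\lambda)+\big(\kappa(\lambda)+o(1)+C|\Lambda-\lambda|+Ct\big)\,t .
\]
This first shows that $|\Lambda-\lambda|\le C(n^{-p/4}+t_0)$. Thus $b(\Lambda,\lambda_1)$ is as close to $b(\lambda,\lambda)$ as we wish when $t_0$ is small and $n$ is large. Inserting \eqref{eq:b} and the variance bound from \eqref{eq:mom} gives \eqref{eq:up}.
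\end{proof}

\section{Coupling of solutions}\label{sec:coupling}

For the lower bounds we need solutions with different parameters that are close to each other with the largest possible probability. We first move a single mode by a small amount and compute how this changes its driving noise.

\begin{Lemma}\label{lem:move}
Fix $\chi\in C_c^\infty(0,1)$ and $\tau_0>0$. Let $\nu$ range over a compact subset of $(0,\infty)$ and $w$ over a bounded subset of $\mathcal D$. For $\tau\ge\tau_0$ and $0\le\delta\le1$ put
\[
y(t)=x^\nu(t)-\delta\chi(t/\tau)u(t),\qquad u=w(D)\bar x^\nu .
\]
There is an operator $K$ on $L^2(\R)$ with $\|K\|_{\HS}^2\le C\tau$ such that, on $[0,\tau]$, $y$ equals the solution $x^{\nu+\delta}$ with $W$ replaced by $(I+\delta K)W$. Uniformly as $\tau\to\infty$ and $\delta\to0$,
\begin{equation}\label{eq:HS}
\frac{\|K+K^*\|^2_{\HS}}{2\tau}\to\frac1\pi\int_0^1\!\!\int_\R\Big(\frac{\nu}{\nu^2+\xi^2}-\chi(t)w(\xi)\Big)^2\d\xi\d t .
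\end{equation}
\end{Lemma}

\begin{proof}
Write $g_\tau$ for multiplication by $g(\cdot/\tau)$. Let
\[
K[g,r]=\gamma(D)^{-1}g_\tau\,\gamma(D)r(D),\qquad b(\xi)=(\nu+i\xi)^{-1}.
\]
Let $K_0$ be the rank-one operator with $K_0W=\bar x^\nu(0)\,\gamma(D)^{-1}(\e^{-\nu\cdot}1_{(0,\infty)})$. Its norm is bounded, because $\gamma b$ and $b/\gamma$ belong to $L^2(\R)$. Set
\[
K=K[1_{[0,1]},b]-K[\chi,w]-K[\delta\chi+\tau^{-1}\chi',wb]-K_0 .
\]

We first estimate the three operators $K[g,r]$. In Fourier variables, the kernel of $K[g,r]$ at $(\xi+s,\xi)$ is
\[
(2\pi)^{-1}\tau\hat g(\tau s)\,r(\xi)\,\gamma(\xi)/\gamma(\xi+s).
\]
Put $\varsigma=|H-\frac12|<\frac12$. Subadditivity of $|\cdot|^\varsigma$ gives
\[
|\gamma(\xi)/\gamma(\xi+s)-1|\le|s|^\varsigma\big(|\xi|^{-\varsigma}+|\xi+s|^{-\varsigma}\big).
\]
In all three cases $|\hat g(v)|\le C/(1+|v|)$ and $r\in L^2\cap L^\infty$. The latter implies $\sup_s\int|r(\xi)|^2|\xi+s|^{-2\varsigma}\d\xi\le C$. Therefore
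\[
\|K[g,r]-g_\tau r(D)\|_{\HS}^2\le C\tau^{1-2\varsigma}\int|\hat g(v)|^2|v|^{2\varsigma}\d v\le C\tau^{1-2\varsigma}.
\]
The left side vanishes for $H=\frac12$, so it is $o(\tau)$ for every $H$. Next,
\[
\|(g_\tau r(D))^*-g_\tau\bar r(D)\|_{\HS}^2=\frac{\tau}{4\pi^2}\int|\hat g(v)|^2\,\|r(\cdot+v/\tau)-r\|_{L^2}^2\d v=o(\tau).
\]
Finally, for finite sums,
\[
\Big\|\sum_j(g_j)_\tau r_j(D)\Big\|_{\HS}^2=\frac\tau{2\pi}\int_\R\!\int_\R\Big|\sum_jg_j(t)r_j(\xi)\Big|^2\d\xi\d t .
\]
These formulas give $\|K\|^2_{\HS}\le C\tau$. They also show that in the stated limit $K+K^*$ differs from $2(1_{[0,1]})_\tau(\operatorname{Re}b)(D)-2\chi_\tau w(D)$ by $o(\sqrt\tau)$ in the Hilbert--Schmidt norm. This proves \eqref{eq:HS}.

In particular, $KW$ is a random element of $L^2(\R)$. By construction,
\[
\gamma(D)KW=x^\nu-(\partial_t+\nu+\delta)(\chi_\tau u)\quad\text{on }[0,\tau].
\]
Hence for $t\le\tau$,
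\[
y(t)+(\nu+\delta)\int_0^ty=B^H(t)+\delta\int_0^t\gamma(D)KW=(W+\delta KW)\big(\gamma(D)1_{[0,t]}\big).\qedhere
\]
\end{proof}

The low modes will be left unchanged, and the high modes will share their noise.

\begin{Lemma}\label{lem:lowhigh}
Let $\lambda,\lambda'\in J$, $\delta=|\lambda'-\lambda|>0$ and $N\ge1$.
\begin{itemize}
\item[(i)] The laws of $(x_k)_{k\le N}$ under $\P_\lambda$ and $\P_{\lambda'}$ are equivalent. Their total variation distance is at most $C\delta N^{p/2}$.
\item[(ii)] If $X$ and $X'$ have parameters $\lambda$ and $\lambda'$ and the same noise, then
\[
\P\big(\|(x_k-x_k')_{k>N}\|_\infty>C\delta N^{-q/2}\big)\le C/N .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Suppose that $\lambda<\lambda'$ and that $\delta N^{p/2}$ is small. Use \eqref{eq:scale} with $r=\mu_k$. Apply Lemma~\ref{lem:move} with $\nu=1$, $w=0$, $\tau=T\mu_k$ and the increment $\delta_k=\delta\alpha_k/\mu_k$. The resulting operators satisfy
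\begin{equation}\label{eq:low}
\|\delta_kK_k\|_{\HS}^2\le C\delta^2\alpha_k^2/\mu_k\le C\delta^2k^{p-1}.
\end{equation}
Both claims follow from Lemma~\ref{lem:TV} applied to $\bigoplus_{k\le N}\delta_kK_k$. For larger $\delta$ the distance bound is trivial, and equivalence follows by moving from $\lambda$ to $\lambda'$ in small steps.

(ii) The difference $g_k=x_k-x_k'$ solves $\dot g_k=-\mu_k'g_k+(\lambda'-\lambda)\alpha_kx_k$ with $g_k(0)=0$, where $\mu'_k=\lambda'\alpha_k+\beta_k$. By \eqref{eq:pq},
\[
\E g_k(t)^2\le C\delta^2k^{-q-1},\qquad \E\dot g_k(t)^2\le C\delta^2k^{2M-q-1}.
\]
Apply Lemma~\ref{lem:sup} to $\delta^{-1}n^{(q+1)/2}g_k$ for $n<k\le2n$. Outside an event of probability $C/n$ we get $\sup_t\sum_{n<k\le2n}g_k(t)^2\le C\delta^2n^{-q}$. Now sum over $n=2^jN$, $j\ge0$.
\end{proof}

\begin{Proposition}\label{prop:couple}
Let $\eta\in(0,1]$. For every sufficiently large $R$ there are $c,C>0$ such that the following holds for all large $n$. Let $\lambda<\lambda'$ belong to $J$, with
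\[
d:=\kappa(\lambda)(\lambda'-\lambda)\le n^{-p/2}\log n .
\]
Then the laws of the modes $k\le Rn$ under $\P_\lambda$ and $\P_{\lambda'}$ have a coupling with
\[
\P\Big(\|(x_k-x'_k)_{k\le Rn}\|_\infty\le(1+\eta)\,d\,n^{-q/2}\Big)\ge2\Psi\Big(\frac{1+\eta}2\,d\,n^{p/2}\Big)-Cn^{-c}.
\]
\end{Proposition}

\begin{proof}
Write $\delta=\lambda'-\lambda$. For fixed $R$, the function $h_\lambda^2$ is integrable over $[1/R,R]\times\R$, and $0\le\phi^*_\lambda\le h_\lambda$. By Lemma~\ref{lem:id} and Dini's theorem we can choose a cut-off $\zeta$ and $\chi\in C_c^\infty(0,1)$, $0\le\chi\le1$, such that for all $\lambda\in J$
\begin{equation}\label{eq:choice}
\frac T\pi\int_0^1\!\!\int_{1/R}^R\!\int_\R\big(h_\lambda-\chi(t)\phi_\lambda\big)^2\d\xi\d s\d t\le(1+\eta)\kappa(\lambda)^2 .
\end{equation}

Let $X$ have the law $\P_\lambda$. For $k\le n/R$ put $y_k=x_k$, with $\delta_k$ and $K_k$ as in \eqref{eq:low}. For $n/R<k\le Rn$ use the time scale $r=n^M$, and obtain $y_k$ and $K_k$ from Lemma~\ref{lem:move} with
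\[
\nu=\mu_k/n^M,\quad\tau=Tn^M,\quad\delta_k=\delta\alpha_k/n^M,\quad w=n^{M_1}\alpha_k^{-1}\phi_\lambda(k/n,\cdot).
\]
Then $(y_k)_{k\le Rn}$ solves \eqref{eq:modes} with parameter $\lambda'$, the underlying white noises being transformed by $I+\mathbf K$, where $\mathbf K=\bigoplus_k\delta_kK_k$.

The bound \eqref{eq:low} holds for all $k\le Rn$, with a constant depending on $R$. Hence $\|\mathbf K\|_{\HS}\le C\delta n^{p/2}$, and the operator norm satisfies $\|\mathbf K\|\le Cn^{-c}$. By \eqref{eq:HS} and \eqref{eq:choice},
\[
\tfrac12\|\mathbf K+\mathbf K^*\|_{\HS}^2\le\delta^2n^p\big[(1+\eta)\kappa(\lambda)^2+C'R^{-p}+o(1)\big].
\]
The term $C'R^{-p}$ comes from the modes $k\le n/R$, and $C'$ does not depend on $R$. Put $S=\mathbf K+\mathbf K^*+\mathbf K\mathbf K^*$ and note that $\|\mathbf K\mathbf K^*\|_{\HS}=o(\delta n^{p/2})$. For large $R$ and then large $n$ we obtain $\frac12\|S\|_{\HS}^2\le(1+\eta)^2d^2n^p$. By Lemma~\ref{lem:TV} and maximal coupling, we can construct $(x_k')_{k\le Rn}$, distributed as under $\P_{\lambda'}$, such that
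\[
\P(x_k'=y_k\text{ for all }k\le Rn)\ge2\Psi\big((1+\eta)\,d\,n^{p/2}/2\big)-Cn^{-c}.
\]

It remains to bound the displacement. For $n/R<k\le Rn$, let $\bar x_k$ be the stationary process attached to the rescaled $k$-th mode. Then
\begin{gather*}
x_k(t)-y_k(t)=\delta n^{-(q+1)/2}\chi(t/T)U_k(t),\\
U_k(t)=n^L\sigma_k\big(\phi_\lambda(k/n,D)\bar x_k\big)(n^Mt).
\end{gather*}
The $U_k$ are stationary and satisfy the assumptions of Lemma~\ref{lem:sup}. Moreover,
\[
\frac1n\sum_k\E U_k(t)^2\le\iint\phi_\lambda^2f_\lambda+o(1)\le\kappa(\lambda)^2+o(1).
\]
Thus $\|(x_k-y_k)_{k\le Rn}\|_\infty\le(1+\eta)\,d\,n^{-q/2}$ with probability at least $1-C/n$.
\end{proof}

\section{Robustness and exact recovery}\label{sec:main}

\subsection{Strong consistency excludes robustness}

\begin{Theorem}\label{thm:no}
Let $\lambda\ne\lambda'$ belong to $J$, and let $\ell_N$ be estimators with $\ell_N\to\lambda'$ $\P_{\lambda'}$-almost surely. Then for $\P_\lambda$-almost every $x$ and every $\eps>0$ there is an error with $\|e\|_\infty\le\eps$ and $\ell_N(x+e)\to\lambda'$.
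\end{Theorem}

\begin{proof}
Let $X$ and $X'$ have parameters $\lambda$ and $\lambda'$ and the same noise. Let $Y^j$ take its first $j$ modes from $X$ and the others from $X'$. By Lemma~\ref{lem:lowhigh}(i), the law of $Y^j$ is equivalent to $\P_{\lambda'}$. So, almost surely, $\lim_N\ell_N(Y^j)=\lambda'$ for every $j$. By Lemma~\ref{lem:lowhigh}(ii), the decreasing sequence $\|Y^j-X\|_\infty$ tends to zero almost surely.
\end{proof}

A strongly consistent sequence, such as the pathwise LSE under the assumptions of \cite[Theorem 5.3]{KS22}, is therefore equicontinuous at almost no trajectory. Taking a constant sequence shows that an almost surely exact estimator is almost surely discontinuous.

\subsection{A robust exact estimator}
For small $\eps>0$ let
\[
\omega(\eps)=\eps^\theta\big(8\log\log(1/\eps)\big)^{(1-\theta)/2}.
\]
Extend $\omega$ to a continuous increasing concave function with $\omega(0)=0$ and $\omega(\infty)=\infty$. Put $\Theta(\lambda)=\int_{\lambda_-}^\lambda\kappa(s)\d s$. We shall use the identity
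\begin{equation}\label{eq:balance}
zn^{-p/2}=\eps n^{q/2}=z^{1-\theta}\eps^\theta\qquad\text{for }n=(z/\eps)^{2/(p+q)} .
\end{equation}

\begin{Theorem}\label{thm:yes}
For every $\rho\in(0,1)$ there are an estimator $\lambda^\star:\X\to J$ and a function $\bar\omega$, with $\bar\omega(\eps)/\omega(\eps)\to1$ as $\eps\to0$, such that
\begin{align*}
\P_\lambda\big(\lambda^\star(X)=\lambda\big)&\ge1-\rho&&\text{for all }\lambda\in J,\\
|\Theta(\lambda^\star(x))-\Theta(\lambda^\star(y))|&\le\bar\omega(\|x-y\|_2)&&\text{for all }x,y\in\X .
\end{align*}
In particular, on the event $\{\lambda^\star(X)=\lambda\}$,
\begin{equation}\label{eq:lil}
\limsup_{\eps\to0}\ \sup_{\|e\|_2\le\eps}\frac{|\lambda^\star(X+e)-\lambda|}{\omega(\eps)}\le\frac1{\kappa(\lambda)} .
\end{equation}
\end{Theorem}

\begin{proof}
For each $i\in\N$ apply Proposition~\ref{prop:up} with $\eta=1/i$, along the grid $n=(1+\eta)^j$, $j\ge j_i$. Put $z_n=(1+\eta)\sqrt{2\log\log n}$. By \eqref{eq:good}, the pair $(\lambda,X)$ lies outside the closed set $\Omega_n\cap\{|S_n|\le z_n\}$ with probability at most
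\[
Cn^{-c}+2(\log n)^{-(1+\eta)^2}.
\]
This is summable along the grid. Choose $j_i$ so large that the sum is at most $\rho2^{-i-1}$. The map $\lambda\mapsto\P_\lambda$ is weakly continuous, so some compact set $\mathcal C\subset\X$ has $\P_\lambda(\mathcal C)\ge1-\rho/2$ for all $\lambda\in J$. Let $\A$ be the intersection of $J\times\mathcal C$ with all the closed sets above, over all $i$ and $j\ge j_i$. Then $\A$ is compact, and $\P_\lambda((\lambda,X)\in\A)\ge1-\rho$ for every $\lambda$.

Fix $i$. Let $(\lambda,x),(\lambda',y)\in\A$ with $\|x-y\|_2\le\eps$, where $\eps$ is small. Put $z=\sqrt{8\log\log(1/\eps)}$, and let $n$ be the first grid point not smaller than $(z/\eps)^{2/(p+q)}$. By \eqref{eq:balance},
\[
zn^{-p/2}\le\omega(\eps),\qquad\eps n^{q/2}\le(1+\eta)^{q/2}\omega(\eps),\qquad 2z_n=(1+\eta+o(1))z .
\]
Apply \eqref{eq:up} at $(\lambda,x)$ with $e=y-x$, and at $(\lambda',y)$ with $e=0$. Both bounds concern the same number $\check\lambda_n(y)$. Since $\kappa$ is uniformly continuous and positive, adding them gives
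\begin{align*}
|\Theta(\lambda)-\Theta(\lambda')|&\le(1+\eta+o(1))\big[2(1-\theta)z_nn^{-p/2}+\theta\eps n^{q/2}\big]\\
&\le(1+\eta)^{3+q}\omega(\eps)
\end{align*}
for all $\eps$ below a threshold depending on $i$. As $\Theta$ is bounded, there are constants $C_i$ such that for any two points of $\A$
\begin{equation}\label{eq:onA}
\begin{gathered}
|\Theta(\lambda)-\Theta(\lambda')|\le\bar\omega(\|x-y\|_2),\\
\bar\omega(\eps):=\inf_i\big[(1+1/i)^{3+q}\omega(\eps)+C_i\eps\big].
\end{gathered}
\end{equation}
Since $\eps=o(\omega(\eps))$, we have $\bar\omega/\omega\to1$ at zero. The function $\bar\omega$ is nondecreasing, concave and continuous, and $\bar\omega(0)=0$. It is therefore subadditive.

Define $\lambda^\star$ by McShane's formula,
\[
\Theta(\lambda^\star(y))=\Theta(\lambda_+)\wedge\min_{(\lambda,x)\in\A}\big[\Theta(\lambda)+\bar\omega(\|y-x\|_2)\big].
\]
Compactness of $\A$ and lower semicontinuity of $\|\cdot\|_2$ make $\lambda^\star$ lower semicontinuous, hence Borel. By \eqref{eq:onA}, $\lambda^\star(x)=\lambda$ whenever $(\lambda,x)\in\A$. Subadditivity of $\bar\omega$ gives the stated modulus on all of $\X$.
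\end{proof}

\subsection{Optimality of the modulus}

\begin{Theorem}\label{thm:sharp}
Let $\ell$ be any estimator. For Lebesgue-almost every $\lambda\in J$,
\[
\limsup_{\eps\to0}\ \sup_{\|e\|_\infty\le\eps}\frac{|\ell(X+e)-\lambda|}{\omega(\eps)}\ge\frac1{\kappa(\lambda)}\qquad\P_\lambda\text{-almost surely.}
\]
\end{Theorem}

\begin{proof}
Let $\mathfrak m(\mathrm{d}\lambda,\mathrm{d}x)=\kappa(\lambda)\d\lambda\,\P_\lambda(\mathrm{d}x)$. If the claim fails, there are $c_0\in(0,1)$, $\eps_0>0$ and a Borel set $\A\subset J\times\X$ with $\mathfrak m(\A)>0$ such that
\begin{equation}\label{eq:contra}
\kappa(\lambda)|\ell(y)-\lambda|\le c_0\,\omega(\eps)\quad\text{whenever }(\lambda,x)\in\A,\ \|y-x\|_\infty\le\eps\le\eps_0 .
\end{equation}
In particular, $\ell(x)=\lambda$ on $\A$. Fix $\eta\in(0,1]$ with $c_0(1+\eta)^2<1$, and put
\[
n_j=j^j,\quad z_j=\sqrt{8\log j},\quad\eps_j=z_jn_j^{-(p+q)/2},\quad d_j=\frac{z_jn_j^{-p/2}}{(1+\eta)^{2}}.
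\]
Since $\log\log(1/\eps_j)/\log j\to1$, we have $\omega(\eps_j)/d_j\to(1+\eta)^2$. Given $\lambda$, define $\lambda'$ by $\Theta(\lambda')=\Theta(\lambda)+d_j$, provided that this value lies in $\Theta(J)$. Then $\kappa(\lambda)(\lambda'-\lambda)/d_j\to1$, so $\kappa(\lambda)(\lambda'-\lambda)>c_0\omega(\eps_j)$ for large $j$. By \eqref{eq:contra},
\begin{equation}\label{eq:sep}
(\lambda,x)\in\A\ \text{ and }\ \|x-y\|_\infty\le\eps_j\quad\Longrightarrow\quad(\lambda',y)\notin\A .
\end{equation}

\emph{Step 1: a conditioned coupling.}
Take $R$ large. We construct a pair $(X,X')$ from three independent parts.
\begin{itemize}
\item For $k\le Rn_{j-1}$, use a maximal coupling of the laws under $\P_\lambda$ and $\P_{\lambda'}$. By Lemma~\ref{lem:lowhigh}(i), these modes coincide except with probability $O(z_jj^{-p/2})=o(1)$.
\item For $k>Rn_j$, use the same noise. By Lemma~\ref{lem:lowhigh}(ii), these modes are at distance at most $CR^{-q/2}\eps_j$ with probability $1-o(1)$, where $C$ does not depend on $R$.
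\item For the block $Rn_{j-1}<k\le Rn_j$, take the coupling of Proposition~\ref{prop:couple} with $n=n_j$, restricted to this block. \emph{Condition it} on the event that the block satisfies the distance bound of that proposition. The bound equals $(1+o(1))\eps_j/(1+\eta)$. For large $j$ the event has probability at least
\[
2\Psi\Big(\frac{1+o(1)}{1+\eta}\sqrt{2\log j}\Big)-Cn_j^{-c}\ge\frac1j .
\]
\end{itemize}
If $R$ is large enough, then $\|X-X'\|_\infty\le\eps_j$ with probability $1-o(1)$. Let $\mathcal F_j$ be the $\sigma$-field generated by the modes in the block. The laws of $X$ and $X'$ have $\mathcal F_j$-measurable densities, bounded by $j$, with respect to $\P_\lambda$ and $\P_{\lambda'}$. Such a density has variance at most $j$. So for bounded Borel $g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\E g(X)-\E_\lambda g|\le\big(j\var_\lambda\E_\lambda[g\,|\,\mathcal F_j]\big)^{1/2},
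\end{equation}
and likewise for $X'$ and $\lambda'$.

\emph{Step 2: the conditioning is negligible along a subsequence.}
Metrize $J\times\X$ by $|\lambda-\lambda'|+\sum_k2^{-k}(1\wedge\sup_t|x_k-y_k|)$. Choose a Lipschitz function $\psi:J\times\X\to[0,1]$ such that $u=|1_{\A}-\psi|$ satisfies $\int u\d\mathfrak m\le\mathfrak m(\A)/3$. Put
\[
V_j(\lambda)=\var_\lambda\E_\lambda[1_{\A}(\lambda,\cdot)\,|\,\mathcal F_j]+\var_\lambda\E_\lambda[u(\lambda,\cdot)\,|\,\mathcal F_j].
\]
This is measurable in $\lambda$ by Fubini's theorem. The $\mathcal F_j$ are independent under $\P_\lambda$, so Bessel's inequality gives $\sum_jV_j(\lambda)\le2$. Because $\sum1/j=\infty$,
\begin{equation}\label{eq:liminf}
\liminf_{j\to\infty}\ j\int_JV_j(\lambda)\kappa(\lambda)\d\lambda=0 .
\end{equation}

\emph{Step 3: conclusion.}
On the event $\|X-X'\|_\infty\le\eps_j$, implication \eqref{eq:sep} and the Lipschitz property of $\psi$ give
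\[
1_{\A}(\lambda,X)\le|1_{\A}(\lambda,X)-1_{\A}(\lambda',X')|\le u(\lambda,X)+u(\lambda',X')+o(1).
\]
Take expectations and use \eqref{eq:CS}:
\[
\E_\lambda1_{\A}(\lambda,\cdot)\le\E_\lambda u(\lambda,\cdot)+\E_{\lambda'}u(\lambda',\cdot)+2\sqrt{jV_j(\lambda)}+\sqrt{jV_j(\lambda')}+o(1).
\]
The coupling no longer appears, so it need not depend measurably on $\lambda$. Integrate against $\kappa(\lambda)\d\lambda$. This measure is preserved by $\lambda\mapsto\lambda'$, and the set where $\lambda'$ is undefined has measure $d_j$. Along a subsequence given by \eqref{eq:liminf} we obtain $\mathfrak m(\A)\le2\int u\d\mathfrak m\le\frac23\mathfrak m(\A)$, a contradiction.
\end{proof}

\begin{Remark}
For almost every $\lambda$, inequality \eqref{eq:lil} is thus an equality almost surely on $\{\lambda^\star(X)=\lambda\}$. Constant estimators show that exceptional values of $\lambda$ must be allowed in Theorem~\ref{thm:sharp}. The optimal constant does not depend on $\rho$. That number affects only how small $\eps$ must be before $\bar\omega$ is close to $\omega$.
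\end{Remark}

\section{Errors of known size}\label{sec:known}

\subsection{Minimax risk}
Suppose now that a bound $\eps$ on the error is known, so that the estimator may depend on it. Let $\|\cdot\|$ be either of the two norms. Following \cite{H68}, we judge an estimator by the larger of its probabilities of overshooting and undershooting:
\[
\mathcal R_\eps(\ell,r)=\sup_{\lambda\in J}\max_{\pm}\P_\lambda\Big(\sup_{\|e\|\le\eps}\pm\kappa(\lambda)\big(\ell(X+e)-\lambda\big)>r\eps^\theta\Big).
\]

\begin{Theorem}\label{thm:minimax}
For every $r>0$,
\[
\lim_{\eps\to0}\ \inf_\ell\mathcal R_\eps(\ell,r)=\Psi\big(r^{1/(1-\theta)}\big).
\]
The limit is unchanged if the infimum is restricted to the filtered estimators \eqref{eq:est}.
\end{Theorem}

\begin{proof}
Put $z=r^{1/(1-\theta)}$ and fix a small $\eta>0$. For the upper bound take $n$ as in \eqref{eq:balance}. On $\Omega_n$ and for small $\eps$, \eqref{eq:up} gives
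\[
\sup_{\|e\|_2\le\eps}\pm\kappa(\lambda)\big(\check\lambda_n(X+e)-\lambda\big)\le(1+\eta)\,r\eps^\theta\big[(1-\theta)(\pm S_n)_+/z+\theta\big].
\]
By \eqref{eq:good},
\[
\limsup_{\eps\to0}\mathcal R_\eps(\check\lambda_n,r)\le\Psi\Big(z\,\frac{(1+\eta)^{-1}-\theta}{1-\theta}\Big).
\]

For the lower bound take $\lambda=\lambda_-$, and define $\lambda'$ and $n$ by
\[
d=\kappa(\lambda)(\lambda'-\lambda)=2(1+\eta)r\eps^\theta,\qquad(1+\eta)^2\,d\,n^{-q/2}=2\eps .
\]
Then $(1+\eta)\,d\,n^{p/2}/2=z_\eta:=(1+\eta)^{2+3p/q}z$. Use Proposition~\ref{prop:couple} for $k\le Rn$ and Lemma~\ref{lem:lowhigh}(ii) for $k>Rn$, with $R$ large. This couples $\P_\lambda$ and $\P_{\lambda'}$ so that $\|X-X'\|_\infty\le2\eps$ with probability at least $2\Psi(z_\eta)-o(1)$. On this event, $Y=(X+X')/2$ is within $\eps$ of both trajectories. For small $\eps$ and any $\ell$, at least one of the inequalities
\[
\kappa(\lambda)(\ell(Y)-\lambda)>r\eps^\theta,\qquad\kappa(\lambda')(\lambda'-\ell(Y))>r\eps^\theta
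\]
holds. Hence $\inf_\ell\mathcal R_\eps(\ell,r)\ge\Psi(z_\eta)-o(1)$. Let $\eta\to0$ in both bounds.
\end{proof}

\subsection{Comparison with the pathwise LSE}
The pathwise LSE can also be tuned to $\eps$, through the number of modes. We show that this does not give the rate $\eps^\theta$ when $H>3/4$. Let $\beta_k=0$ and $\sigma_k=1$, so that $p=M+1$ and $q=2MH-1$. For $H>1/2$, the estimator $\tilde\lambda_N(y)$ of \cite{KS22} is the positive zero (or $0$ if there is none) of the increasing function
\[
G_N(\Lambda,y)=\Lambda D_N(y)+\sum_{k\le N}\alpha_k\Big(\frac{y_k(T)^2-y_k(0)^2}{2}-\Delta(\alpha_k\Lambda)\Big).
\]
Here $D_N(y)=\sum_{k\le N}\alpha_k^2\int_0^Ty_k^2$, and $\Delta(\mu)=\E[\frac12x^\mu(T)^2+\mu\int_0^T(x^\mu)^2]$ is the compensation. For $H>3/4$ and $p'=1+4M(1-H)<p$, it is shown in \cite[Section 4, Propositions 5.1 and 5.2]{KS22} that
\begin{equation}\label{eq:KS}
\begin{gathered}
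0\le-\Delta'(\mu)\le C\mu^{-2H},\qquad \E_\lambda D_N\asymp N^{2M-q},\\
\var_\lambda G_N(\lambda,X)\asymp N^{-p'}(\E_\lambda D_N)^2 .
\end{gathered}
\end{equation}

\begin{Proposition}\label{prop:LSE}
In this setting let $H>3/4$, $\lambda\in J$ and $\theta'=p'/(p'+q)<\theta$. There is $c>0$ such that, for all small $\eps$ and all $N$,
\[
\P_\lambda\Big(\sup_{\|e\|_\infty\le\eps}\tilde\lambda_N(X+e)-\lambda\ge c\,\eps^{\theta'}\Big)\ge c .
\]
\end{Proposition}

\begin{proof}
The variable $G_N(\lambda,X)$ is centred and belongs to the second chaos. By hypercontractivity and the Paley--Zygmund and Markov inequalities, the event
\[
G_N(\lambda,X)\le-cN^{-p'/2}\,\E_\lambda D_N,\qquad D_N(X)\le C\,\E_\lambda D_N
\]
has probability bounded below uniformly in $N$. We work on this event. It suffices to find $e$ with $\|e\|_\infty\le\eps$ and
\begin{equation}\label{eq:goal}
G_N(\lambda,X+e)\le-c\,\eps^{\theta'}\E_\lambda D_N,\qquad D_N(X+e)\le D_N(X).
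\end{equation}
Indeed, \eqref{eq:KS} then gives $\partial_\Lambda G_N(\Lambda,X+e)\le C\,\E_\lambda D_N$ for $\Lambda\ge\lambda$, so the zero is at least $\lambda+c\eps^{\theta'}$.

If $N^{-p'/2}\ge\eps^{\theta'}$, take $e=0$. Otherwise $N$ is large and $N^{-q/2}\le\eps^{1-\theta'}$. Let $\Pi$ keep the modes $N/2<k\le N$, and apply Lemma~\ref{lem:sup} to $N^{MH}x_k$. With probability $1-O(1/N)$ we get
\[
cN^{-q}\le\|\Pi X\|_2^2\le\|\Pi X\|_\infty^2\le CN^{-q}.
\]
Then $e=-c'\eps^{\theta'}\Pi X$, with a small constant $c'>0$, satisfies $\|e\|_\infty\le\eps$. It lowers $D_N$ by at least $c\eps^{\theta'}N^{2M-q}$ and does not increase the boundary terms of $G_N$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Example}
Consider the heat equation with mean reversion
\[
\partial_tu=\lambda_1\nabla^2u-\lambda_2u+\dot B^H,\qquad u(0)=0,
\]
on a smooth bounded domain in $\R^d$ with Dirichlet boundary condition. The noise is white in space, and errors are measured in the spatial $L^2$-norm.

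For the diffusivity $\lambda_1$ we have $M_1=M=2/d$. For the mean reversion rate $\lambda_2$, with $\lambda_1>0$ known, we have $M_1=0$ and $M=2/d$. The optimal exponents are
\[
\theta=\frac{d+2}{4H+2}\quad(\lambda_1,\ d<4H),\qquad\theta=\frac{d-2}{4H+2}\quad(\lambda_2,\ 2<d<4H+4).
\]
By Remark~\ref{rem:sob}, errors in a Sobolev norm of order $-s$ replace $4H$ by $4H+2s$ in these formulas. For suitable $s$ this covers the diffusivity in every dimension and for every $H$.

Take the diffusivity $\lambda=\lambda_1$ on the interval $(0,1)$, with $\lambda_2=0$. For $H=1/2$ we have $a=\pi^2$, $m=\lambda\pi^2$ and $\theta=3/4$, and \eqref{eq:kappa} becomes
\[
\kappa(\lambda)^2=3^{3/4}\,2^{-17/4}\,\pi^{-1}\,\mathrm{Beta}\big(\tfrac12,\tfrac94\big)\,T^{1/4}\lambda^{-5/2}.
\]
The best modulus of continuity of an exact estimator is therefore
\[
\frac{\omega(\eps)}{\kappa(\lambda)}\approx5.94\,\lambda^{5/4}\,T^{-1/8}\,\eps^{3/4}\big(\log\log(1/\eps)\big)^{1/8}.
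\]
For $H=0.8$, one of the values simulated in \cite{KS22}, the optimal rate for errors of known size is $\eps^{15/26}$. By Proposition~\ref{prop:LSE}, the pathwise LSE cannot do better than $\eps^{13/24}$.

\section{Conclusions}\label{sec:concl}

A robust estimator cannot recover the drift with probability one, but it can do so with any prescribed probability smaller than one. The best modulus of continuity is then $\omega/\kappa(\lambda)$, whether errors are measured in mean square or uniformly in time. Its exponent $\theta=p/(p+q)$ compares the growth of information in the low modes with the cost of altering the high ones. The iterated logarithm is the price of not knowing the size of the error.

The filtered estimator uses finitely many modes and a scalar equation, so it can be evaluated from data. The exact estimator $\lambda^\star$ combines infinitely many scales and is mainly of theoretical interest. We have not treated the borderline case $p=0$, an unknown Hurst index, or errors measured uniformly in both space and time.

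\appendix

\section{Elements from Gaussian analysis}

\subsection{Distance between Gaussian measures}

\begin{Lemma}\label{lem:TV}
Let $W$ be white noise on a separable Hilbert space and $K$ a Hilbert--Schmidt operator with operator norm $\|K\|\le1/5$. Put $S=K+K^*+KK^*$. Then the laws of $W$ and $(I+K)W$ are equivalent, and their total variation distance satisfies
\[
d_{TV}\le C\|S\|_{\HS},\qquad\big|1-d_{TV}-2\Psi\big(\|S\|_{\HS}/\sqrt8\big)\big|\le C\|K\|^{1/2},
\]
with an absolute constant $C$.
\end{Lemma}

\begin{proof}
In an eigenbasis of $S$, the two laws are $P=\bigotimes N(0,1)$ and $Q=\bigotimes N(0,1+s_i)$, where $|s_i|\le\frac{11}5\|K\|<\frac12$. Put $v^2=\frac12\sum s_i^2$. By Kakutani's theorem the laws are equivalent, with log-likelihood ratio
\[
\mathcal L=\frac12\sum_i\Big(\frac{s_i}{1+s_i}\,\xi_i^2-\log(1+s_i)\Big).
\]
Its mean is $-v^2/2$ under $P$ and $v^2/2$ under $Q$, and its variance is $v^2$ under both, each up to a factor $1+O(\|K\|)$. Pinsker's inequality gives $d_{TV}\le Cv$. This also proves the second claim when $v\le\|K\|^{1/2}$. Otherwise we use the Berry--Esseen theorem, whose error is at most $C\sum|s_i|^3/v^3\le C\|K\|/v$. It gives
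\[
1-d_{TV}=P(\mathcal L>0)+Q(\mathcal L\le0)=2\Psi(v/2)+O\big(\|K\|+\|K\|/v\big).\qedhere
\]
\end{proof}

\subsection{Uniform concentration of sums of squares}

\begin{Lemma}\label{lem:sup}
Let $n\ge1$, and let $U_k$ be at most $C_1n$ independent continuous centred Gaussian processes on $[0,T]$ with
\[
\E U_k(t)^2\le C_1,\qquad\E\big(U_k(t)-U_k(s)\big)^2\le C_1\big(n^M|t-s|\big)^{2H}.
\]
Then, with $C$ depending only on $C_1,M,H,T$,
\[
\P\Big(\sup_{t\le T}\Big|\sum_k\big(U_k(t)^2-\E U_k(t)^2\big)\Big|>n^{3/4}\Big)\le\frac Cn .
\]
The condition on increments may be replaced by $\E\dot U_k(t)^2\le C_1n^{2M}$.
\end{Lemma}

\begin{proof}
The centred sum $U(t)$ belongs to the second chaos. By independence and hypercontractivity, for every $r\ge2$,
\[
\|U(t)\|_{L^r}\le C_r\sqrt n,\qquad\|U(t)-U(s)\|_{L^r}\le C_r\sqrt n\,\big(n^M|t-s|\big)^H .
\]
Split $[0,T]$ into $O(n^M)$ intervals of length at most $n^{-M}$. For $r>1/H$, the moment bound in Kolmogorov's continuity theorem, applied on each interval, gives $\E\sup_t|U(t)|^r\le C_rn^{M+r/2}$. Now use Markov's inequality with $r>\max(1/H,\,4M+4)$. The last assertion holds because $\min(1,x^2)\le x^{2H}$ for $x\ge0$.
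\end{proof}

\end{document}
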